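# Near-optimality of linear estimation for spatial random processes with log-concave trend and short-range noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a stochastic trend $\mu$ from $n$ observations of $Z(x)=\mu(x)+\varepsilon(x)+\delta(x)$, where $\varepsilon$ is stationary noise on $\mathbb R^d$ with range $1/N$ and $\delta$ is measurement error. We ask how much a linear smoother loses when the trend is not Gaussian. For every log-concave trend, any sites and any nondegenerate Gaussian noise, we show that the risk of kriging at the sites, measured in the metric of the noise, is within a universal factor of the risk of the best nonlinear estimator. This follows from a dimension-free lower bound for log-concave priors, valid in every experiment with bounded Fisher information, which involves the prior only through its covariance. We then take random sites, noise with a Matérn-type spectrum, and measurement errors with finite Fisher information. Kriging is within a constant factor of the optimal integrated mean squared error, uniformly over log-concave trends of bounded variance, if and only if $n=O(N^d)$. For a fixed stationary log-concave trend with a regular spectral density, kriging attains the optimal pointwise rate if $n=O(N^d)$, or if the noise is Gaussian and sufficiently rough relative to the trend.

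**Keywords:** spatial process; stochastic trend; kriging; log-concave distribution; Bayes risk; van Trees inequality

## 1 Introduction

Suppose that a spatial process is recorded at sites $S_1,\dots,S_n\in\mathbb R^d$ according to the model

$$Z_i=\mu(S_i)+\varepsilon(S_i)+\delta_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\mu$ is a random trend, $\varepsilon$ is a centered stationary process with $\operatorname{Cov}(\varepsilon(x+u),\varepsilon(x))=\gamma(Nu)$, and the $\delta_i$ are i.i.d. centered errors. The three components and the sites are independent. The aim is to recover $\mu$.

Hyun, Burman & Paul (2018) studied (1) with a Gaussian trend that extends the structural models of time series analysis. They derived the mean squared error of the local linear estimator and found the same order as for a comparable deterministic trend. They also noted that their results do not depend on Gaussianity. Related results are given by Burman & Shumway (2009) and Kurisu & Matsuda (2024).

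The risk of a linear smoother depends only on second moments, but the smallest attainable risk depends on the whole distribution. Such calculations therefore leave open whether a non-Gaussian trend should be estimated linearly at all.

For deterministic trends in Gaussian noise, much is known about this question. Over a convex class, affine estimators of a single linear functional are within a factor $1.25$ of minimax (Donoho 1994). For the whole function, linear estimators can miss the minimax rate (Donoho & Johnstone 1998).

For stochastic trends, the standard lower bound is the van Trees inequality (Gill & Levit 1995). It involves the Fisher information of the prior, which is infinite for uniform or exponential innovations and typically under shape constraints. Aras et al. (2019) and Marsiglietti & Kostina (2018) obtained entropy-based bounds for log-concave laws. Bobkov & Madiman (2011) showed that comparing the entropy per coordinate of such laws with the Gaussian entropy amounts to Bourgain's slicing problem.

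When the prior is log-concave with identity covariance and the noise is Gaussian and white, a Bayes risk bound of the right order follows from an estimate of Guan (2024). That estimate led to the solution of the slicing and thin-shell problems (Klartag & Lehec 2025a, 2025b). It does not cover a smooth trend, whose covariance eigenvalues range over many orders of magnitude. Klartag & Ordentlich (2025) and Li & Zadik (2026) relate estimation under log-concave priors to functional inequalities. Bevilacqua & Araya (2026) study kriging for a different non-Gaussian class, the transformed Gaussian fields.

In this paper we treat all log-concave trends, which are the stochastic counterpart of convex classes. Let $D$ be the degrees of freedom of kriging, and let $r$ be the effective rank of its error covariance for the quantity being estimated. We prove that in Gaussian noise no estimator improves on kriging by more than a factor $C(1+D/r)^3$, with $C$ universal. A factor of order $D/r$ can occur.

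The situation is thus the reverse of the deterministic one. In white Gaussian noise, linear estimation of a whole log-concave trend is always nearly optimal, while linear estimation of a single functional need not be. The main step is a lower bound on conditional entropy (Lemma 2), whose proof uses the theorem of Klartag & Lehec (2025b).

Section 2 describes the trend model. Section 3 gives the general bound and its consequences for arbitrary sites. Section 4 treats model (1) with random sites, and Section 5 contains the proofs.

## 2 A log-concave model for stochastic trend

A random vector is *log-concave* if it has a density $e^{-\Phi}$ on some affine subspace, with $\Phi$ convex and possibly infinite. The property is preserved by affine maps, independent products and weak limits (Borell 1974). A random element of a Hilbert space is log-concave if all its finite-dimensional linear images are.

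We call $\mu$ a *log-concave trend* if it is measurable, mean square continuous, and has log-concave finite-dimensional distributions. Its integrals are mean square limits of linear combinations of its values. Hence it is a log-concave element of $L^2(Q)$ for every cube $Q$.

We take the mean to be zero. By *kriging* we mean the best estimator that is linear in the observations, computed from the true covariances. Competing estimators may use the entire law of the model.

Log-concave trends include the following, after centering:

- Gaussian processes;
- structural models and series expansions with independent Laplace, logistic, uniform or exponential innovations;
- Gaussian processes conditioned on a convex event of positive probability, such as a bound or a monotonicity constraint;
- Gaussian processes reweighted by $e^{-\Phi(\mu)}$ for a convex functional $\Phi$;
- the uniform law on a bounded finite-dimensional convex class of functions.

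The next example will show the limits of our results.

**Example 1.** Let $(U,W_1,\dots,W_k)\in\mathbb R\times\mathbb C^k$ have the log-concave density proportional to $e^{-(2k+1)u}\,1\{\max_j|w_j|\le u\}$. Then $U$ is a gamma variable with mean one. The ratios $W_j/U$ are i.i.d. uniform on the unit disc and independent of $U$. In particular $U$ is uncorrelated with the $W_j$. Since $\max_j|W_j|/U$ has distribution function $t^{2k}$,

$$\operatorname{Var}U=\frac1{2k+1},\qquad \mathbb E\Big(U-\max_j|W_j|\Big)^2=\frac{2}{(2k+1)^2}. \tag{2}$$

## 3 A lower bound for nonlinear estimation

We first state a bound for general experiments and then apply it to Gaussian noise at fixed sites. In this section $c$ and $C$ are positive universal constants whose values may change from line to line.

Let $X$ be a centered random element of a separable Hilbert space, with $\mathbb E\|X\|^2<\infty$ and covariance operator $K$. Given $X=v$, the data have law $P_v$. We assume that, for a bounded nonnegative operator $J$,

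$$\int\big(\sqrt{dP_v}-\sqrt{dP_{v'}}\big)^2\le \tfrac14\langle v-v',J(v-v')\rangle\qquad\text{for all }v,v'. \tag{3}$$

In a regular model, (3) says that the Fisher information is everywhere at most $J$. It holds for the Gaussian experiment in which $J^{1/2}X$ is observed in standard white noise. In that experiment, the error covariance and the degrees of freedom of kriging are

$$\Pi=K(I+JK)^{-1},\qquad D=\operatorname{tr}(\Pi J).$$

The quantity to be estimated is $BX$, where $B$ is a bounded operator into a Hilbert space and $B\Pi B^*\ne0$. Put

$$r=\operatorname{tr}(B\Pi B^*)/\|B\Pi B^*\|.$$

**Theorem 1.** *Assume that $X$ is log-concave and that (3) holds. Then every estimator $T$ satisfies*

$$\mathbb E\|T-BX\|^2\ \ge\ c\,\Big(1+\frac Dr\Big)^{-3}\operatorname{tr}(B\Pi B^*). \tag{4}$$

*In particular, if $J=aI$ and $K$ has eigenvalues $\lambda_j$, then*

$$\mathbb E\|T-X\|^2\ \ge\ c\sum_j\frac{\lambda_j}{1+a\lambda_j}. \tag{5}$$

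**Remark 1.** Up to the constant, (5) is the van Trees bound with the Fisher information of the prior replaced by its inverse covariance. Log-concavity cannot simply be dropped. A vector uniform on the points $\pm\sqrt p\,e_j$ in $\mathbb R^p$ has kriging risk $p/2$ in standard Gaussian noise, while its Bayes risk tends to zero as $p\to\infty$.

**Remark 2.** The exponent $3$ in (4) cannot be replaced by a number below $1$. In Example 1, estimate $U$ from observations of the $W_j$ with Gaussian noise of vanishing variance. Then $r=1$ and $D\le2k$, and by (2) kriging loses a factor of order $k$. We have not determined the best exponent in $[1,3]$.

Now let the sites in (1) be fixed and arbitrary. Suppose that the total noise vector is Gaussian with a nonsingular covariance matrix $\Sigma$. Write $\boldsymbol\mu=(\mu(S_i))_{i\le n}$, let $\rho_j$ be the eigenvalues of $\Sigma^{-1}\operatorname{Cov}(\boldsymbol\mu)$, and define

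$$\ell(T)=(T-\boldsymbol\mu)^T\Sigma^{-1}(T-\boldsymbol\mu),\qquad D(t)=\sum_j\frac{t\rho_j}{1+t\rho_j}.$$

Under the loss $\ell$, the risk of kriging is $D=D(1)$.

**Theorem 2.** *Assume that $\boldsymbol\mu$ is log-concave and the noise is Gaussian. Then every estimator $T$ has the following properties.*

*(a) $\mathbb E\,\ell(T)\ge cD$.*

*(b) $\mathbb E\,\ell(T)\ge D(t)-CD/\log(1/t)$ for all $0<t<1$.*

*(c) If $D\ge1$, then $\mathbb P\{\ell(T)\le cD\}\le2e^{-\sqrt D}$.*

*(d) $\mathbb E|T-\boldsymbol\mu|^2$ is at least $c\kappa^{-3/4}$ times the corresponding risk of kriging, where $\kappa$ is the condition number of $\Sigma$.*

**Remark 3.** By (b), the efficiency of kriging tends to one, uniformly over log-concave laws, along any sequence of problems with $D(t)/D\to1$ for each fixed $t$. This occurs for very smooth trends, for instance when $\rho_j\asymp a_n\exp(-j^{b})$ with $b>0$ and $a_n\to\infty$.

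**Remark 4.** Part (c) also concerns deterministic trends. Fix any estimator. By Markov's inequality, the set of fixed vectors $\boldsymbol\mu$ at which its risk is below $cD/2$ has prior probability at most $4e^{-\sqrt D}$. For the uniform law on a bounded convex class, this bounds the fraction of the volume on which the estimator can do much better than the average risk of kriging.

## 4 Random sites and stationary noise

We return to (1) and allow the noise to be non-Gaussian. Spectral densities are defined with the kernel $e^{2\pi i\omega^Tu}$. We scale the data so that $\sup_x\mathbb E\mu(x)^2\le1$, and use the following assumptions.

**(A1)** The $S_i$ are i.i.d. with a density $f$ on $[0,1]^d$, and $0<f_0\le f\le f_1$.

**(A2)** The process $\varepsilon$ is measurable and strictly stationary, $N\ge1$, and $\gamma$ is continuous and integrable. We write $g$ for the spectral density of $\gamma$.

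**(A3)** The $\delta_i$ have finite variance and a density with finite Fisher information $\iota$.

**(A4)** There are $g_0>0$ and $\beta>d$ with $g(\omega)\ge g_0(1+|\omega|)^{-\beta}$.

Exponential and Matérn covariances satisfy (A4). In this section, constants may depend on $d$, $f$, $\gamma$ and the law of $\delta_i$, but not on $n$ or $N$. The effective sample size is

$$m=\min(n,N^d).$$

Hyun et al. (2018) write $\min(n,N)$. The power $d$ arises because $\int\gamma(Nu)\,du=N^{-d}\int\gamma$.

Let $R^*$ be the infimum of $\mathbb E\int_{[0,1]^d}(\hat\mu-\mu)^2$ over all estimators, and let $R^{\rm lin}$ be its value for kriging. Let $R^*(x)$ and $R^{\rm lin}(x)$ be the corresponding mean squared errors at $x$. All these risks are averaged over the sites.

**Theorem 3.** *Assume (A1)–(A3). For every log-concave trend, with covariance eigenvalues $\lambda_j$ on $L^2[0,1]^d$,*

$$c\sum_j\min(\lambda_j,n^{-1})\ \le\ R^*\ \le\ R^{\rm lin}\ \le\ C\sum_j\min(\lambda_j,m^{-1}). \tag{6}$$

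*If (A4) also holds, the supremum over nonzero log-concave trends with variance at most one satisfies*

$$c\,(n/m)^{1/4}\ \le\ \sup_\mu\frac{R^{\rm lin}}{R^*}\ \le\ C\,n/m. \tag{7}$$

*Thus this supremum is bounded if and only if $n=O(N^d)$. The same holds if it is restricted to strictly stationary trends.*

The trends giving the lower bound in (7) depend on $n$ and $N$. They have components at frequencies where $\varepsilon$ has little power, and these carry nonlinear information about the low frequencies. The next result shows that a fixed, sufficiently smooth stationary trend does not behave in this way. Its upper bound uses a condition on the spectral density $s$ of $\mu$.

**(A5)** There are a function $\bar s\ge s$ and constants $a,C_0>0$ such that $\bar s(\omega+\eta)\le C_0(1+|\eta|)^a\,\bar s(\omega)$ for all $\omega,\eta$, and $\int\min(\bar s,t)\le C_0\int\min(s,t)$ for all $t>0$.

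**Theorem 4.** *Let $x$ be an interior point of $[0,1]^d$. Let $\mu$ be a fixed, nonzero, strictly stationary log-concave trend with spectral density $s$, and put*

$$\Psi(m)=\int_{\mathbb R^d}\min\{s(\omega),m^{-1}\}\,d\omega .$$

*Assume (A1)–(A3), let $n\to\infty$ with $N=N_n$, and suppose that either*

*(i) $n=O(N^d)$, or*

*(ii) $\varepsilon$ is Gaussian, (A4) holds, and $\int|\omega|^\beta s(\omega)\,d\omega<\infty$.*

*Then $\liminf R^*(x)/\Psi(m)>0$. If (A5) also holds, then*

$$R^*(x)\asymp R^{\rm lin}(x)\asymp\Psi(m).$$

**Remark 5.** If $s(\omega)\asymp(1+|\omega|)^{-d-2\nu}$, then (A5) holds and $\Psi(m)\asymp m^{-2\nu/(2\nu+d)}$. The stationary version of the B-spline covariance of Hyun et al. (2018) also satisfies (A5). For splines of degree $k$, take $\bar s=C\prod_i(1+|\omega_i|)^{-2k-2}$, and note that $s\ge c\bar s$ on a fixed fraction of every cube of a suitable fixed side.

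**Remark 6.** Under the conditions of Theorem 4, including (A5), consider any linear smoother, such as a local polynomial estimator. If it attains the optimal rate for the Gaussian trend with spectral density $s$, then it attains the optimal rate, among all estimators, for every stationary log-concave trend with that spectral density.

## 5 Proofs

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. A vector is *standardized* if it has mean zero and identity covariance. The letter $G$ denotes a standard normal vector. We use the following known results.

**(F1)** (Klartag & Lehec 2025b.) If $\xi\in\mathbb R^p$ is standardized and log-concave, there are numbers $b_i$ with $\sum_i b_i^2\le Cp$ such that
$$|\mathbb E\,\xi_i\phi(\xi)|\le b_i\{\mathbb E|\nabla\phi(\xi)|^2\}^{1/2}$$
for all locally Lipschitz, square integrable $\phi$. This is their bound on the $H^{-1}$ norms of the coordinate functions.

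**(F2)** (Klartag & Lehec 2025a.) The density of such a vector is at most $C^p$. In particular $h(\xi)\ge-Cp$.

**(F3)** (Ledoux, Nourdin & Peccati 2015.) Suppose that a centered vector $\xi$ has a Stein kernel $\Theta$, meaning that $\mathbb E\,\xi\phi(\xi)=\mathbb E\,\Theta(\xi)\nabla\phi(\xi)$ for smooth test functions $\phi$. Then $\xi$ and $G$ can be coupled so that $\mathbb E|\xi-G|^2\le\mathbb E\|\Theta(\xi)-I\|_{HS}^2$.

**(F4)** (Brascamp & Lieb 1976.) If the density of $X$ is a log-concave function times $e^{-v^TJv/2}$, with $J$ positive definite, then $\operatorname{Var}\phi(X)\le\mathbb E|J^{-1/2}\nabla\phi(X)|^2$ for Lipschitz $\phi$.

**(F5)** (Guo, Shamai & Verdú 2005; Payaró & Palomar 2009.) Let $X$ be square integrable and independent of $G$. Put $A_u=\operatorname{Cov}(X\mid\sqrt uX+G)$ and $M(u)=\mathbb E\operatorname{tr}A_u$. Then
$$h(\sqrt uX+G)-h(G)=\tfrac12\int_0^uM(v)\,dv\le\tfrac u2\,\mathbb E|X|^2 .$$
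If $X$ has all moments, then $M'(u)=-\mathbb E\operatorname{tr}A_u^2$.

**(F6)** (Paouris' inequality; see Adamczak et al. 2014.) For centered log-concave $X$ and $q\ge1$,
$$(\mathbb E|X|^q)^{1/q}\le C\big(\mathbb E|X|+q\|\operatorname{Cov}X\|^{1/2}\big).$$

The first lemma combines (F1) with an argument of Courtade, Fathi & Pananjady (2019).

**Lemma 1.** *Let $\bar\xi$ be the average of $q$ independent copies of a standardized log-concave vector in $\mathbb R^p$. There is a coupling with $\mathbb E|\sqrt q\,\bar\xi-G|^2\le C_1p/q$, where $C_1\ge1$ is universal.*

**Proof of Lemma 1:** By (F1), the map $\nabla\phi\mapsto\mathbb E\,\xi_i\phi(\xi)$ is a linear functional of norm at most $b_i$ on a subspace of $L^2$. Its Riesz representers are the rows of a Stein kernel $\Theta$ with $\mathbb E\|\Theta\|_{HS}^2\le Cp$. Linear $\phi$ give $\mathbb E\Theta=I$.

The conditional expectation of $q^{-1}\sum_j\Theta(\xi^{(j)})$ given $\bar\xi$ is a Stein kernel for $\sqrt q\,\bar\xi$. Its mean squared distance from $I$ is at most $Cp/q$. Now apply (F3). □

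The next lemma is the main step. It shows that conditioning on many uncorrelated variables reduces the entropy per coordinate only logarithmically.

**Lemma 2.** *Let $\Xi=(U,W,V)$ be a centered log-concave vector, where $U\in\mathbb R^k$, $W\in\mathbb R^l$, $k\ge1$, $l\ge0$, and $\xi=(U,W)$ is standardized. Let $G$ be independent of $\Xi$, and put $p=k+l+\mathbb E|V|^2$. Then*

$$h(U\mid W,V+G)\ \ge\ -Ck-\tfrac32\,k\log(p/k).$$

**Proof of Lemma 2:** *Step 1: comparison with an average.* Let $\bar\Xi=(\bar U,\bar W,\bar V)$ be a countable convex combination of independent copies of $\Xi$, all independent of $(\Xi,G)$. Put $t=k/(2p)\le1/2$. We claim that

$$h(U\mid W,V+G)\ \ge\ h(\bar U\mid\bar W)+k\log t-2k. \tag{8}$$

This step adapts the shrinking argument of Rogers & Shephard (1958) to entropy, using a convexity argument of Cover & Zhang (1994).

Let $(U',W',V')=(1-t)\Xi+t\bar\Xi$. All vectors whose entropies appear in this step have bounded densities and finite variances, so the entropies are finite. Let $e^{-\Phi}$ be the density of $(U,W,V+G)$, with $\Phi$ convex and lower semicontinuous. The vector $(U',W',V'+G)$ is a convex combination of vectors each having this density. The inequalities of Gibbs and Jensen give

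$$h(U',W',V'+G)\le\mathbb E\,\Phi(U',W',V'+G)\le h(U,W,V+G). \tag{9}$$

Next, condition on $\bar\Xi$, and then apply (F5) conditionally on $W$. Since $1-(1-t)^2\le2t$ and $\log(1-t)\ge-2t$,

$$\begin{aligned}h(W',V'+G)&\ge l\log(1-t)+h(W)+h\big((1-t)V+G\mid W\big)\\&\ge h(W,V+G)-2tl-t\,\mathbb E|V|^2\ \ge\ h(W,V+G)-k.\end{aligned}\tag{10}$$

Combining (9) and (10), and then conditioning on $\Xi$, we get

$$h(U\mid W,V+G)+k\ \ge\ h(U'\mid W',V'+G)\ \ge\ k\log t+h(\bar U\mid\bar W,t\bar V+G).$$

Finally, by (F5),

$$I(\bar U;t\bar V+G\mid\bar W)\le h(t\bar V+G)-h(G)\le t^2p/2\le k.$$

This proves (8).

*Step 2: an average with a Gaussian component.* For $j\ge0$ put $q_j=\lceil C_12^jp/k\rceil$. We construct independent blocks indexed by $j$. Block $j$ consists of $q_j$ independent copies of $\Xi$, with average $\bar\Xi_j$, and a standard normal vector $G_j\in\mathbb R^{k+l}$. Let $\bar\xi_j$ be the $(U,W)$ part of $\bar\Xi_j$. By Lemma 1, the block can be coupled so that

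$$E_j=\sqrt{q_j}\,\bar\xi_j-G_j\qquad\text{satisfies}\qquad\mathbb E|E_j|^2\le2^{-j}k.$$

Define

$$\Lambda=\sum_{j\ge0}4^{-j}\sqrt{q_j}\le C\sqrt{p/k},\qquad\bar\Xi=\Lambda^{-1}\sum_{j\ge0}4^{-j}\sqrt{q_j}\;\bar\Xi_j.$$

This is a convex combination of the kind used in Step 1. We pair each coupling error with the Gaussian vector of the next block. With $H_j=4E_j+G_{j+1}$,

$$\Lambda(\bar U,\bar W)=G_0+\sum_{j\ge0}4^{-j-1}H_j, \tag{11}$$

and the series converges almost surely.

The variables $G_0,H_0,\dots,H_{j-1},E_j$ are functions of blocks $0,\dots,j$, and $G_{j+1}$ is independent of those blocks. Hence, by (F5),

$$I(G_0;H_j\mid H_0,\dots,H_{j-1})\le h(H_j)-h(G_{j+1})\le8\cdot2^{-j}k.$$

With $H=(H_j)_{j\ge0}$, the chain rule gives $I(G_0;H)\le16k$. Write $G_0=(G_0^U,G_0^W)$. By (11),

$$h(\Lambda\bar U\mid\bar W)\ \ge\ h(\Lambda\bar U\mid\bar W,H)=h(G_0^U\mid G_0^W,H)\ \ge\ h(G_0^U)-16k\ \ge\ -16k.$$

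Thus $h(\bar U\mid\bar W)\ge-k\log\Lambda-16k$. Substituting in (8) completes the proof. □

**Proof of Theorem 1:** *Step 1: reductions.* We may assume that $T$ has finite risk and, by truncation and dominated convergence, that $T$ is bounded. By (3), the function $v\mapsto\mathbb E_v\|T-Bv\|^2$ is then continuous, and it grows at most quadratically.

Replace $X$ by its projection on finitely many leading eigenvectors of $K$. As their number grows, the risk of $T$ converges to its original value, and $\Pi$ converges in trace norm. We may also replace $J$ by $J+\eta I$ and let $\eta\downarrow0$. It therefore suffices to consider finite-dimensional $X$, with $K$ and $J$ nonsingular.

Let $p_1\ge\dots\ge p_a>0$ be the nonzero eigenvalues of $B\Pi B^*$, with orthonormal eigenvectors $e_j$, and put $p_{a+1}=0$. Define

$$U_j=\langle BX,e_j\rangle/\sqrt{p_j},\qquad T_j=\langle T,e_j\rangle/\sqrt{p_j}.$$

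*Step 2: passage to the Gaussian experiment.* Let $Y=J^{1/2}X+G$, with $G$ independent of $X$. We show that

$$\mathbb E\operatorname{Var}(U_j\mid Y)\le2\,\mathbb E(T_j-U_j)^2. \tag{12}$$

Put $\phi(v)=\mathbb E_vT_j$. The Cauchy–Schwarz inequality and (3) give

$$|\phi(v')-\phi(v)|\le\tfrac12|J^{1/2}(v'-v)|\,\Big\{\|T_j-\phi(v)\|_{L^2(P_v)}+\|T_j-\phi(v)\|_{L^2(P_{v'})}\Big\}.$$

So $\phi$ is Lipschitz, and $|J^{-1/2}\nabla\phi(v)|^2\le\operatorname{Var}_vT_j$ for almost every $v$. The conditional law of $X$ given $Y$ satisfies the hypothesis of (F4). Therefore

$$\begin{aligned}\mathbb E\operatorname{Var}(U_j\mid Y)&\le2\,\mathbb E\{U_j-\phi(X)\}^2+2\,\mathbb E\operatorname{Var}\{\phi(X)\mid Y\}\\&\le2\,\mathbb E\{U_j-\phi(X)\}^2+2\,\mathbb E\operatorname{Var}_XT_j,\end{aligned}$$

which is (12).

*Step 3: the first $k$ functionals.* Rotate $Y$ so that $J^{1/2}X$ has uncorrelated coordinates, with variances $\rho_j$. Then $D=\sum_j\rho_j/(1+\rho_j)$.

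Let $W\in\mathbb R^l$ consist of the standardized coordinates of $Y$ for which $\rho_j>1$. Let $V$ consist of the remaining coordinates of $J^{1/2}X$, and let $G'$ be the corresponding part of $G$. Observing $Y$ is equivalent to observing $(W,V+G')$, and

$$l+\mathbb E|V|^2\le2D. \tag{13}$$

Fix $k\le a$ and put $U=(U_1,\dots,U_k)$. The residual from the linear regression of $U$ on $Y$ has covariance $I_k$. The residual $U^\circ$ from the regression on $W$ alone thus has covariance $\Omega\succeq I_k$.

The vector $(\Omega^{-1/2}U^\circ,W,V)$ is log-concave and independent of $G'$, and its first two components form a standardized vector. Lemma 2 and (13) give

$$h(U\mid Y)\ge h(\Omega^{-1/2}U^\circ\mid W,V+G')\ge-Ck-\tfrac32k\log(1+2D/k).$$

By the maximum entropy property of the normal law,

$$h(U\mid Y)\le\frac k2\log\Big\{\frac{2\pi e}{k}\sum_{j\le k}\mathbb E\operatorname{Var}(U_j\mid Y)\Big\}.$$

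Together with (12), these bounds yield

$$\frac1k\sum_{j\le k}\mathbb E(T_j-U_j)^2\ge c\,(1+D/k)^{-3}. \tag{14}$$

*Step 4: summation.* Put $P=\sum_jp_j=\operatorname{tr}(B\Pi B^*)$ and $w_k=k(p_k-p_{k+1})/P$. Then $w_k\ge0$, $\sum_kw_k=1$ and $\sum_kw_k/k=p_1/P=1/r$. Summation by parts gives

$$\|T-BX\|^2\ge\sum_jp_j(T_j-U_j)^2=P\sum_kw_k\,\frac1k\sum_{j\le k}(T_j-U_j)^2. \tag{15}$$

Take expectations, insert (14), and apply Jensen's inequality to the convex function $z\mapsto(1+Dz)^{-3}$. This proves (4).

If $J=aI$ and $B=I$, then $D/r=a\|\Pi\|\le1$, which gives (5). □

**Proof of Theorem 2:** We may assume $D>0$. For (a)–(c), put $X=\Sigma^{-1/2}\boldsymbol\mu$. The data are then $Y=X+G$, the loss is squared Euclidean distance, and $B=J=I$. We keep the notation of the preceding proof, in which now $P=D$ and $p_1\le1$.

(a) This is (5) with $a=1$.

(b) Let $Y^{(1)}$ consist of the $l$ coordinates of $Y$ with $\rho_j>1$. Then $h(Y)\ge h(Y^{(1)})+h(G')$. By (F2) and (13),

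$$h(Y)-h(G)\ \ge\ \tfrac12\sum_{\rho_j>1}\log(1+\rho_j)-Cl\ \ge\ \tfrac12\sum_j\log(1+\rho_j)-CD.$$

By (F5), this means that

$$\int_0^1\{D(u)-uM(u)\}\,\frac{du}u\le CD.$$

The integrand is nonnegative, because $D(u)/u$ is the risk of the best linear estimator of $X$ from $\sqrt uX+G$. By (F4), applied on the support of $X$, we have $A_u\preceq I/u$. Hence

$$\{uM(u)\}'=\mathbb E\operatorname{tr}(A_u-uA_u^2)\ge0.$$

For $u\in[t,1]$ it follows that $D(u)-uM(u)\ge D(t)-M(1)$. Thus $\{D(t)-M(1)\}\log(1/t)\le CD$. Since $M(1)$ is the Bayes risk, (b) follows.

(c) Let $\eta>0$ and define

$$F_k=\Big\{\sum_{j\le k}(T_j-U_j)^2\le2\eta k\Big\}.$$

We have $\sum_{k<D/2}w_k\le p_1/2\le1/2$. By (15), the event $\{\ell(T)\le\eta D\}$ is therefore contained in $F=\bigcup_{k\ge D/2}F_k$.

The vector $(W,V)$ is log-concave with covariance at most $I$. By (13), (F6) with $q=\sqrt D$, and Markov's inequality, the event $E=\{|W|^2+|V|^2\le C_2D\}$ has probability at least $1-e^{-\sqrt D}$ for a universal $C_2$.

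Let $\mathbb P_0$ be the joint law of $X$ and the data when the observation $V+G'$ is replaced by $G'$. Given $(X,W)$, the likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $e^{|V|^2}$ under $\mathbb P_0$. Hence

$$\mathbb P(E\cap F)^2\le e^{C_2D}\,\mathbb P_0(E\cap F).$$

The covariance of $(U_1,\dots,U_k,W)$ has determinant $\det\Omega\ge1$, so by (F2) its density is at most $C^{k+l}$. Under $\mathbb P_0$, given $G'$, the estimator is a function of $W$. Thus $\mathbb P_0(E\cap F_k)$ is at most $C^{k+l}$ times the product of the volumes of two balls. One lies in $\mathbb R^l$ and has radius $\sqrt{C_2D}$. The other lies in $\mathbb R^k$ and has radius $\sqrt{2\eta k}$. For $k\ge D/2$ we have $l\le2D\le4k$, and so

$$\mathbb P_0(E\cap F_k)\le C^{k+l}(2\pi)^{l/2}e^{C_2D/2}(4\pi e\eta)^{k/2}\le(C_3\eta)^{k/2}.$$

Summing over $k\ge D/2$ and taking $\eta$ to be a small universal constant gives $\mathbb P(E\cap F)\le e^{-D}$. This proves (c).

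(d) Rescale so that $I\preceq\Sigma\preceq\kappa I$, and take $X=\boldsymbol\mu$, $J=\Sigma^{-1}$ and $B=I$. Then $\operatorname{tr}\Pi=zD$ for some $z\in[1,\kappa]$. By (a), the risk is at least $cD=cz^{-1}\operatorname{tr}\Pi$.

Since $\Pi\preceq\Sigma$, we also have $D/r\le\kappa/z$. By (4), the risk is at least $c(z/\kappa)^3\operatorname{tr}\Pi$. Finally, $\max\{z^{-1},(z/\kappa)^3\}\ge\kappa^{-3/4}$. □

**Proof of Theorem 3:** *Lower bound in (6).* For $v\in L^2[0,1]^d$, let $P_v$ be the law of the sites and observations when the trend is $v$. By (A3), shifting $\delta_i$ by $z$ changes its law by at most $\iota z^2/4$ in the squared Hellinger distance used in (3). This distance is subadditive over products and does not increase under mixing. Conditioning on $\varepsilon$ therefore shows that (3) holds with $J=n\iota f_1I$. Now apply (5).

*Upper bound in (6).* For $\phi\in L^2[0,1]^d$ define

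$$\hat\theta(\phi)=\frac1n\sum_{i=1}^nZ_i\,\frac{\phi(S_i)}{f(S_i)}.$$

Given $\mu$ and $\varepsilon$, this is an average of i.i.d. terms with mean $\int(\mu+\varepsilon)\phi$. Hence

$$\mathbb E\Big|\hat\theta(\phi)-\int\mu\phi\Big|^2\le\frac{C\|\phi\|^2}n+\mathbb E\Big|\int\varepsilon\phi\Big|^2\le\frac{C\|\phi\|^2}m, \tag{16}$$

because the spectral density $N^{-d}g(\omega/N)$ of $\varepsilon$ is at most $N^{-d}\int|\gamma|$. Let $\phi_j$ be the eigenfunctions of the trend covariance. By (16), the linear estimator $\sum_{\lambda_j>1/m}\hat\theta(\phi_j)\phi_j$ has risk at most $C\sum_j\min(\lambda_j,1/m)$. This proves (6), and the upper bound in (7) follows.

*Lower bound in (7).* Since $R^{\rm lin}\ge R^*$, we may assume that $m=N^d<n$. Take the variables of Example 1 with $k=\lfloor(n/m)^{1/4}\rfloor$. Put $\psi_j(x)=\exp\{2\pi i(j_0+j)x_1\}$ and

$$\mu(x)=\sqrt{k/m}\,(U-1)+k^{-1/2}\sum_{j=1}^k\operatorname{Re}\{W_j\psi_j(x)\}.$$

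This trend is log-concave, and its variance is at most $1/2+1/3$. It is strictly stationary, because the law in Example 1 is invariant under separate rotations of the $W_j$.

By Bessel's inequality, we can choose the positive integer $j_0$ so that $\mathbb E|\int\varepsilon\bar\psi_j|^2\le1/n$ for all $j\ge1$. Put $\hat W_j=2\sqrt k\,\hat\theta(\bar\psi_j)$ and $\hat U=\max_j|\hat W_j|$. The first inequality in (16) gives $\mathbb E|\hat W_j-W_j|^2\le Ck/n$. By (2) and $k^4\le n$,

$$\mathbb E(\hat U-U)^2\le C(k^{-2}+k^2/n)\le Ck^{-2}.$$

Substituting these estimates in the formula for $\mu$ gives

$$R^*\le C\Big(\frac1{mk}+\frac kn\Big)\le\frac C{mk}. \tag{17}$$

It remains to bound the risk of a linear estimator $\hat\mu$ from below. Its integrated squared error is at least $(\int\hat\mu-\int\mu)^2$, and $\int\hat\mu=\sum_ib_iZ_i$ with coefficients depending on the sites. The variable $\int\mu=\sqrt{k/m}\,(U-1)$ has variance at least $1/(3m)$ and is uncorrelated with the $W_j$. Given the sites, the risk is therefore at least

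$$\frac{(1-\sum_ib_i)^2}{3m}+\operatorname{Var}\sum_ib_i\varepsilon(S_i).$$

Fix a smooth, compactly supported $\chi$ equal to one on the cube. Then

$$\sum_jb_j=\int\hat\chi(\omega)\sum_jb_je^{2\pi i\omega^TS_j}\,d\omega.$$

The Cauchy–Schwarz inequality and (A4) give

$$\Big(\sum_ib_i\Big)^2\le\operatorname{Var}\Big\{\sum_ib_i\varepsilon(S_i)\Big\}\int\frac{N^d|\hat\chi(\omega)|^2}{g(\omega/N)}\,d\omega\le Cm\operatorname{Var}\sum_ib_i\varepsilon(S_i).$$

It follows that $R^{\rm lin}\ge c/m$. With (17), this gives $R^{\rm lin}/R^*\ge ck$. □

**Proof of Theorem 4:** Constants may now also depend on $s$, on $x$, and on the bound in (i).

*Step 1: from one point to a large cube.* Let $T$ be an estimator of $\mu(x)$ with finite mean squared error $e$. For a positive integer $L$, put $Q=[0,L]^d$, $Q'=[-1,L+1]^d$ and $n'=\lceil2f_1\rceil n$. Consider model (1) with $n'|Q'|$ independent uniform sites in $Q'$. Give each site an independent mark, uniform on $[0,1]$.

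For $y\in Q$, retain a site $S$ if its mark is below $f(S-y+x)/f_1$. The number retained is binomial with mean at least $2n$. It is therefore less than $n$ with probability at most $\exp(-n/4)$. In that case, estimate $\mu(y)$ by zero.

Otherwise, translate the first $n$ retained sites by $x-y$ and apply $T$ to them and their observations. The translated sites are i.i.d. with density $f$. By stationarity, the resulting estimator $\tilde\mu$ satisfies

$$\mathbb E\int_Q(\tilde\mu-\mu)^2\le L^d\{e+\exp(-n/4)\}. \tag{18}$$

*Step 2: information in the large experiment.* For $b\ge0$, let $\mathcal T(b)$ be the operator on $L^2(Q')$ with quadratic form $\int|\hat\phi|^2b$, where $\phi$ is extended by zero. Then $K=\mathcal T(s)$. Put $\theta=1/(n'\iota)$, and define

$$\sigma(\omega)=\theta\ \text{ in case (i)},\qquad\sigma(\omega)=\theta+N^{-d}g(\omega/N)\ \text{ in case (ii)}.$$

We claim that (3) holds with $J=\mathcal T(\sigma)^{-1}$. In case (i), this follows as in the proof of Theorem 3.

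In case (ii), write $J^{-1}=\Gamma+\theta I$, where $\Gamma$ is the covariance operator of $\varepsilon$. Split a shift $v$ of the trend as $\Gamma Jv+\theta Jv$. Regard the first part as a shift of the Gaussian process $\varepsilon$; its squared Cameron–Martin norm is $\langle Jv,\Gamma Jv\rangle$. Regard the second part as a shift of the $\delta_i$. The squared Hellinger distance is then at most

$$\tfrac14\langle Jv,\Gamma Jv\rangle+\tfrac14n'\iota\,\|\theta Jv\|^2=\tfrac14\langle v,Jv\rangle,$$

as claimed.

*Step 3: application of Theorem 1.* Put

$$\mathcal R=\int\frac{s\sigma}{s+\sigma},\qquad\mathcal D=\int\frac s{s+\sigma}.$$

The kriging error covariance satisfies

$$\langle\phi,\Pi\phi\rangle=\min_{\psi\in L^2(Q')}\int\big\{|\hat\phi-\hat\psi|^2s+|\hat\psi|^2\sigma\big\}.$$

Minimizing the integrand pointwise gives $\Pi\succeq\mathcal T(s\sigma/(s+\sigma))$. Taking $\psi=\phi$ gives $\Pi\preceq\mathcal T(\sigma)$. With $B$ the restriction to $Q$, we obtain

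$$\operatorname{tr}(B\Pi B^*)\ge L^d\mathcal R,\qquad\|B\Pi B^*\|\le\sup\sigma\le C/m.$$

For $b=s+\sigma$, we have

$$\langle\phi,\mathcal T(b)^{-1}\phi\rangle=\sup_\psi\Big\{2\langle\phi,\psi\rangle-\int|\hat\psi|^2b\Big\}\le\int\frac{|\hat\phi|^2}{b}.$$

Consequently,

$$D=\operatorname{tr}\{\mathcal T(s)\mathcal T(s+\sigma)^{-1}\}\le\iint\frac{s(\omega)\,|\hat1_{Q'}(\omega-\eta)|^2}{s(\eta)+\sigma(\eta)}\,d\omega\,d\eta.$$

The kernels $|\hat1_{Q'}|^2/|Q'|$ form an approximate identity, $s$ is integrable, and $1/(s+\sigma)$ is bounded. Hence $\limsup_{L\to\infty}D/L^d\le\mathcal D$. Apply (4) to $\tilde\mu$, use (18), and let $L\to\infty$ with $n$ fixed. This gives

$$e+\exp(-n/4)\ \ge\ c\Big(1+\frac{C\mathcal D}{m\mathcal R}\Big)^{-3}\mathcal R. \tag{19}$$

*Step 4: evaluation of the bound.* We show that $\mathcal R\ge c\Psi(m)$ and $\mathcal D\le Cm\Psi(m)$. In case (i) this is immediate, because $\sigma\asymp1/m$.

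In case (ii), (A4) gives $\sigma(\omega)\ge cm^{-1}(1+|\omega|/N)^{-\beta}$. Also $m\le N^\beta$ and $m\Psi(m)\ge\Psi(1)>0$. Therefore

$$\mathcal D\le C\int_{|\omega|\le N}\min(1,ms)+CmN^{-\beta}\int|\omega|^\beta s\le Cm\Psi(m).$$

For a sufficiently large constant $A$,

$$\int_{|\omega|>AN}s\le A^{-\beta}m^{-1}\int|\omega|^\beta s\le\Psi(m)/2.$$

Since $\sigma\ge c/m$ on $\{|\omega|\le AN\}$, we get $\mathcal R\ge c\Psi(m)$.

In both cases $\Psi(m)\ge\Psi(1)/n$, so the term $\exp(-n/4)$ in (19) is negligible. This proves the lower bound.

*Step 5: the upper bound.* Let $F=\{\bar s\ge1/m\}$, which has finite measure. Fix a smooth, even function $\chi$ with $\chi(0)=1$ and $x+\operatorname{supp}\chi\subset[0,1]^d$. Put

$$w(u)=\chi(u)\int_Fe^{-2\pi i\eta^Tu}\,d\eta,$$

and estimate $\mu(x)$ by the real part of $\hat\theta(w(\cdot-x))$. By Plancherel's identity, $\|w\|^2\le C|F|$.

Since $\int\hat\chi=1$, the Cauchy–Schwarz inequality and (A5) give

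$$\begin{aligned}\mathbb E\Big|\mu(x)-\int w(u)\mu(x+u)\,du\Big|^2&=\int\Big|\int_{F^c}\hat\chi(\omega-\eta)\,d\eta\Big|^2s(\omega)\,d\omega\\&\le C\int_{F^c}\int|\hat\chi(\omega-\eta)|\,\bar s(\omega)\,d\omega\,d\eta\le C\int_{F^c}\bar s.\end{aligned}$$

Combining this with (16),

$$R^{\rm lin}(x)\le C\Big(\frac{|F|}m+\int_{F^c}\bar s\Big)=C\int\min(\bar s,m^{-1})\le C\Psi(m).$$

□
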